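# Choquet Hulls: The Price of a Well-Posed Distributionally Robust Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline critics whose regression loss contains a worst-case expectation of the Q-function over an ambiguity set. The standard deviation penalty of DROMO is an example. We ask whether such an update determines a Q-function at all, and how much robustness must be added when it does not. With a fraction $f$ of real data, DROMO has a unique fixed point on every tabular problem exactly when $\gamma\le 2\sqrt{1-f}/(1+\sqrt{1-f})$. Replacing the ambiguity set by its *Choquet hull* gives a contraction at every discount factor. Our main result is that this repair is essentially forced. Take a ball in any $\phi$-divergence and any convex enlargement of it that guarantees a unique fixed point. In every direction, the enlargement is as wide as the hull, up to a factor depending only on $\gamma$. On $n$ uniformly sampled state-action pairs, the optimal widening is $\Theta(\sqrt{\log n})$ for the standard deviation, $\Theta(\log\log n)$ for a Kullback–Leibler ball of fixed radius, and $1$ for total variation.

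## 1 Introduction

Offline reinforcement learning (RL) evaluates and improves a policy from a fixed dataset. Errors at poorly covered state-action pairs cannot be corrected by interaction, so many algorithms make the critic cautious. They do so by (i) subtracting an uncertainty estimate from the reward (Yu et al., 2020), (ii) adding a linear penalty to the critic loss, as in CQL and COMBO (Kumar et al., 2020; Yu et al., 2021), or (iii) making that penalty distributionally robust. DROMO (Liu et al., 2021) takes the third route. It adds the standard deviation of the Q-function, which represents a worst case over a $\chi^2$-ball (Duchi and Namkoong, 2019).

In a tabular problem, the first two devices only shift the reward. The third composes the Bellman operator with a nonlinear map. That map is nonexpansive in a Euclidean norm, whereas the Bellman operator contracts in the supremum norm. Liu et al. analyze the limit of the iteration without showing that it exists or is unique. This raises a question: *which ambiguity sets can be placed in a critic loss without destroying the uniqueness of its fixed point?*

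Our main contribution answers this question, up to constants, for convex sets containing a divergence ball. The Choquet hull of the ball keeps only the bounds that the ball places on the probabilities of individual events. Classical submodularity arguments show that the hull gives a contraction. We prove a converse: no convex set containing the ball can be much narrower than the hull, in any direction, and still guarantee uniqueness. The competing set need not be symmetric or polyhedral, and its update need not be monotone.

Section 3 defines the hull and its critic. Section 4.1 finds the exact discount thresholds of both versions of DROMO. Section 4.2 proves convergence for the hull, and Sections 4.3 and 4.4 prove its optimality.

## 2 Preliminaries

This section fixes notation and writes a robust critic as a proximal iteration.

### 2.1 MDPs and Policy Evaluation

Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, dynamics $P$, real rewards $r$, and discount factor $\gamma\in(0,1)$. We assume $|\mathcal S|\ge2$ and put $n=|\mathcal S||\mathcal A|$. For a policy $\pi$, let
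$$(\Pi Q)(s)=\sum_a\pi(a|s)Q(s,a),\qquad \mathcal T^\pi Q=r+\gamma P\Pi Q .$$
We write $\operatorname{osc}(x)=\max x-\min x$.

### 2.2 Offline Data and Model Rollouts

Let $d$ be the distribution of the dataset $\mathcal D$, collected by a policy $\pi^\beta$, and let $\rho$ be the distribution of model rollouts. Following the convention of Yu et al. (2021), the critic is fitted under
$$\nu=fd+(1-f)\rho,\qquad f\in(0,1).$$
We assume that $\nu$ has full support. Mixing empirical and model backups gives the Bellman operator of a single MDP, and $(r,P)$ refers to that MDP.

Unless stated otherwise, the expectation $\mathbb E$, the standard deviation $\sigma$, the inner product $\langle x,y\rangle=\mathbb E[xy]$, and the norms $\|\cdot\|_1,\|\cdot\|_2$ are taken under $\nu$. Let $H=\{w:\mathbb Ew=0\}$ and $\mathbb B=\{w\in H:\|w\|_2\le1\}$.

### 2.3 Robust Critics

An *ambiguity set* is a compact convex set $K\subset H$ containing $0$. An element $w$ represents the possibly signed reweighting $\nu(1+w)$. The *penalty* and the *width* of $K$ are
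$$R_K(Q)=\max_{w\in K}\langle w,Q\rangle,\qquad W_K(Q)=R_K(Q)+R_K(-Q).$$
The width is the length of the interval of reweighted means of $Q$. The critic update is
$$Q^{k+1}=\operatorname*{argmin}_Q\ \tfrac12\|Q-\mathcal T^\pi Q^k\|_2^2+R_K(Q)+\beta(\mathbb E_\rho Q-\mathbb E_dQ).$$
The last term replaces $r$ by $r-\beta(\rho-d)/\nu$, and we absorb it into $r$. By Moreau's decomposition, the update becomes
$$Q^{k+1}=p(r+\gamma P\Pi Q^k),\qquad p(y)=y-\operatorname{Proj}_K(y).\tag{1}$$
The map $p$ is continuous, vanishes on $K$, and commutes with adding constants.

Liu et al. (2021) consider two cases.

- **Strict DROMO** has $K=\tau\mathbb B$ with $\tau>0$. Thus $R_K=\tau\sigma$ and
$$p(y)=\mathbb Ey+\big(1-\tau/\sigma(y)\big)_+(y-\mathbb Ey).\tag{2}$$
- **DROMO** penalizes, at each state, the standard deviation across actions under $\pi^f=f\pi^\beta+(1-f)\pi$, with weight $\tau_s=\alpha/\sqrt{|\mathcal D(s)|}$. As in their derivation, we assume in this case that $\nu(s,a)=\nu(s)\pi^f(a|s)$. Then $p$ applies (2) at each state, with distribution $\pi^f(\cdot|s)$ and threshold $\tau_s$.

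Formula (2) shrinks toward the mean. Their Lemma 4.1 shrinks toward zero, because its proof omits the cross terms in the derivative of the variance.

For fixed $\nu$, we call $K$ **well posed at $\gamma$** if (1) has exactly one fixed point for every $r$, $P$ and $\pi$. By homogeneity, rescaling $K$ does not affect this property. In particular, lowering the penalty weight cannot restore it.

## 3 Robust Policy Evaluation with Choquet Hulls

In this section, we construct the enlarged ambiguity set. Let $h:[0,1]\to[0,\infty)$ be concave with $h(0)=h(1)=0$, and define
$$K_h=\{w\in H:\langle w,\mathbf 1_B\rangle\le h(\nu(B))\text{ for all }B\subset\mathcal S\times\mathcal A\}.$$
The set function $B\mapsto h(\nu(B))$ is submodular, so the following classical formula applies.

**Theorem 3.1** (Edmonds and Lovász; see Bach, 2013, Section 3). *The penalty of $K_h$ is the Choquet integral*
$$R_{K_h}(Q)=\int_{\mathbb R}h\big(\nu(Q>t)\big)\,dt .$$

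For a set $B$ of mass $m\in(0,1)$, let
$$w_B=\frac{h(m)}{m(1-m)}(\mathbf 1_B-m).$$
This reweighting moves mass $h(m)$ onto $B$. We say that an ambiguity set $K_0$ has **profile** $h$ if it contains every $w_B$ and is contained in $K_h$. We then call $K_h$ its **Choquet hull**.

**Standard deviation.** Let $h_2(m)=\sqrt{m(1-m)}$. By Cauchy–Schwarz, $\tau\mathbb B$ has profile $\tau h_2$. Its hull replaces $\tau\sigma$ by $\tau G$, where
$$G(Q)=\int_{\mathbb R}\sqrt{\nu(Q>t)\,\nu(Q\le t)}\,dt\ \ge\ \sigma(Q).$$

**Divergence balls.** Let $\phi$ be convex and lower semicontinuous on $[0,\infty)$, with $\phi(1)=0$. The ball $\{w\in H:w\ge-1,\ \mathbb E\phi(1+w)\le\varepsilon\}$ has the profile given for $0<m<1$ by
$$h(m)=\max\Big\{b-m:\ b\in[0,1],\ m\phi\big(\tfrac bm\big)+(1-m)\phi\big(\tfrac{1-b}{1-m}\big)\le\varepsilon\Big\}.$$
Indeed, the constraint is jointly convex in $(b,m)$, so $h$ is concave. The ball contains each $w_B$ by definition, and it lies in $K_h$ by Jensen's inequality.

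**Choquet critic update.** We run (1) with $K=K_h$. Although $K_h$ has exponentially many constraints, the proximal step takes $O(n\log n)$ operations and $n$ evaluations of $h$.

> **Algorithm 1: One Choquet critic update**
>
> 1. Compute $y=\mathcal T^\pi Q^k$ and order the pairs so that $y_1\ge\dots\ge y_n$.
> 2. Put $m_i=\nu_1+\dots+\nu_i$ and $c_i=(h(m_i)-h(m_{i-1}))/\nu_i$, with $m_0=0$.
> 3. Return the nonincreasing $\nu$-weighted least-squares fit to $(y_i-c_i)_i$, computed by pooling adjacent violators.

## 4 Theoretical Analysis

We first determine when DROMO is well posed. We then show that the hull always is, and that no substantially smaller repair exists. Proofs are deferred to Appendix B.

### 4.1 Discount Thresholds for DROMO

Uniqueness and convergence are governed by the same inequality.

**Lemma 4.1.** *Fix $K$, $\pi$ and $\gamma$. Suppose that*
$$\gamma\operatorname{osc}\big(\Pi p(y)-\Pi p(y')\big)<\operatorname{osc}(y-y')\quad\text{whenever $y-y'$ is nonconstant.}\tag{3}$$
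*Then, for every $(r,P)$, iteration (1) converges from every start to a unique fixed point. If (3) fails, then some $(r,P)$ gives two fixed points, and some $(r,P)$ gives an orbit of period two.*

*Moreover, if $K$ is well posed at $\gamma$, then for all $y,y'$,*
$$\operatorname{osc}\big(p(y)-p(y')\big)\le\frac2\gamma\operatorname{osc}(y-y').\tag{4}$$

**Theorem 4.2** (Threshold for DROMO). *Fix $\alpha>0$, $\beta\ge0$ and the size of the dataset, and let*
$$\gamma_f=\frac{2\sqrt{1-f}}{1+\sqrt{1-f}}.$$
*If $\gamma\le\gamma_f$, the DROMO critic converges to a unique fixed point for every MDP and all $\pi,\pi^\beta$.*

*If $\gamma>\gamma_f$, it has two fixed points on some MDP with two states and three actions, and an orbit of period two on another. In both examples the backups are exact, $\pi^\beta$ has full support, and $d,\rho$ are the true discounted occupancies of $\pi^\beta,\pi$.*

An even mixture of real and synthetic data gives $\gamma_f\approx0.83$. At $\gamma=0.99$, the guarantee requires less than four percent real data. For the strict version, the threshold tends to zero as the problem grows.

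**Theorem 4.3** (Threshold for strict DROMO). *Let $\nu$ be uniform and $n\ge3$. Then $\tau\mathbb B$ is well posed at $\gamma$ if and only if*
$$\gamma\le\gamma_n^{\mathrm{str}}:=\frac{2}{1+\sqrt{2\lfloor n^2/4\rfloor/n}}.$$

### 4.2 Convergence of the Choquet Critic

**Theorem 4.4.** *For $K=K_h$, update (1) is a $\gamma$-contraction in $\|\cdot\|_\infty$, and Algorithm 1 computes it. The contraction persists if $\Pi$ is replaced by the maximum over actions, or if the hull is applied separately at each state.*

Thus replacing $\sigma$ by $G$ repairs both versions of DROMO.

### 4.3 Optimality for the Standard Deviation

The penalty $G$ can be much larger than $\sigma$. One might hope that a fixed discount factor leaves room for a penalty close to $\sigma$. The next theorem excludes this, for every $Q$ at once.

**Theorem 4.5** (Pointwise optimality). *For any $\nu$, if $K\supset\tau\mathbb B$ is well posed at $\gamma$, then*
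$$R_K(Q)\ \ge\ \frac{\sqrt\gamma}{2}\,\tau\,G(Q)\qquad\text{for every }Q.$$

The proof shows that (4) restricts the normal directions of $K$ at its smooth boundary points, and that $G$ and $\sigma$ are comparable in those directions.

### 4.4 Optimality for General Divergences

A general divergence ball treats upper and lower tails differently, so we compare widths. The constant below does not depend on the divergence, its radius, $\nu$, or $n$.

**Theorem 4.6** (Optimality of the Choquet hull). *Let $K_0$ have profile $h$. If $K\supset K_0$ is well posed at $\gamma$, then for every $Q$,*
$$W_K(Q)\ \ge\ \frac{W_{K_h}(Q)}{128N},\qquad N=13+\lceil2\log_2(1/\gamma)\rceil .$$

Define the **price** of $K_0$ as the infimum of those $D$ for which some $K\supset K_0$, well posed at $\gamma$, satisfies $W_K\le D\,W_{K_0}$. Theorems 4.4 and 4.6 show that the price equals $\sup_Q W_{K_h}(Q)/W_{K_0}(Q)$ up to the factor $128N$.

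**Corollary 4.7.** *Let $\nu$ be uniform, fix $\gamma\in(0,1)$, and let $n\to\infty$.*

1. *The price of $\tau\mathbb B$ lies between $\frac{\sqrt\gamma}2D_n$ and $D_n$, where $D_n^2=\frac12\ln n+O(1)$.*
2. *The price of a Kullback–Leibler ball, with $\phi(x)=x\ln x$ and fixed $\varepsilon>0$, is $\Theta(\ln\ln n)$.*
3. *The price of a total variation ball of positive radius is $1$.*

In particular, for every $\gamma>0$, the first two sets fail to be well posed once $n$ is large.

## 5 Related Work

We compare our results with three lines of work.

### 5.1 Regularized Value Iteration

Gordon (1995) linked the stability of fitted value iteration to nonexpansiveness of the fitting step, and Lemma 4.1 is in that spirit. Littman and Szepesvári (1996) proved convergence for nonexpansive backups. Asadi and Littman (2017) discuss multiple fixed points for the Boltzmann backup, and Manek and Kolter (2022) show that regularization can harm off-policy learning with function approximation. These works give sufficient conditions or study particular updates. Theorems 4.5 and 4.6 are lower bounds over all convex ambiguity sets, and they hold without function approximation.

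### 5.2 Distributional Robustness

Robust MDPs place the ambiguity on transitions, inside the backup, which preserves contraction (Iyengar, 2005). Wang and Zhang (2026) approximate such a backup using the standard deviation of next-state values, and give a sufficient condition for contraction. Here, following Liu et al. (2021), the ambiguity enters the regression loss.

The hull itself is a known object. Fröhlich and Williamson (2023) associate a Lorentz norm with each divergence risk measure and study when the two are equivalent. The penalty $G$ is a centered version of the Lorentz $L^{2,1}$ norm. Our contribution is that uniqueness of the critic forces a penalty of this size.

### 5.3 Submodular Regularization

Convex functionals with order-preserving, $L^\infty$-nonexpansive gradient flows are the nonlinear Dirichlet forms of Cipriani and Grillo (2003). Brigati and Hartarsky (2022, Theorem 1.3) characterize them by lattice inequalities. Theorem 4.4 uses the standard lattice argument from this theory. Penalties of the form $R_{K_h}$ appear in Bach (2011), and Algorithm 1 is a weighted form of the sorting and pooling method used for SLOPE (Bogdan et al., 2015).

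These characterizations do not give our converse, since well-posedness at a fixed $\gamma$ supplies only a Lipschitz constant larger than one. The proof of Theorem 4.6 instead combines $L^1$ and $L^\infty$ estimates. Its selection of scales adapts the discretization of concave functions from interpolation theory (Brudnyi and Krugljak, 1991).

## 6 Conclusion and Discussion

A distributionally robust penalty can leave a tabular critic undetermined, even with exact backups. We found the discount factors at which this happens for DROMO, and showed that the Choquet hull is the narrowest repair of any divergence ball, up to a factor depending only on $\gamma$.

The lower bounds are worst-case statements at a fixed sampling distribution. Appendix A extends them to stationary trajectory data. We have not optimized their constants, and Wasserstein balls are not covered. Finally, the logarithmic widening does not appear in the worst-case bound on the estimated return.

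**Remark 6.1.** Let $\rho$ be the normalized discounted occupancy of $\pi$ under $P$, and use the penalty $\tau G$. The fixed point solves $Q=r-w+\gamma P\Pi Q$ for some $w\in K_{\tau h_2}$. Hence the robust penalty changes the estimated return by
$$\frac{|\langle w,\rho/\nu\rangle|}{1-\gamma}\le\frac{\tau G(\rho/\nu)}{1-\gamma}\le\frac{\tau}{1-\gamma}\sqrt{\frac f{1-f}}.$$
For the last step, $\rho/\nu$ has mean one and takes values in $[0,M]$, where $M=1/(1-f)$. Jensen's inequality gives $G(\rho/\nu)\le Mh_2(1/M)=\sqrt{M-1}$. This is also the sharp bound on $\sigma(\rho/\nu)$ under the same constraints.

## A Additional Notes on Trajectory Data

Our definition of well-posedness does not tie $\nu$ to $P$. Suppose that we require uniqueness only when $\nu$ is stationary for the sampling policy, that is, when $\sum_i\nu_iP(s|i)=\nu(s)$ for all $s$. Here $i$ ranges over state-action pairs. Then Theorems 4.5 and 4.6 hold with $\gamma$ replaced in their bounds by $\gamma'=\gamma\min_s\nu(s)$.

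Both proofs use well-posedness only through (4), so it suffices to establish (3) with $\gamma'$ for every $\pi$. Suppose that $z=y-y'$ and $\Delta=\Pi p(y)-\Pi p(y')$ satisfy $0<\operatorname{osc}z\le\gamma'\operatorname{osc}\Delta$. Add a constant to $y$ so that $\mathbb Ez=\gamma\mathbb E\Delta$. Let $s_+$ maximize $\Delta$ and $s_-$ minimize it, and put
$$P(s|i)=\nu(s)+\frac{z_i-\mathbb Ez}{\gamma\operatorname{osc}\Delta}\big(\mathbf 1_{s=s_+}-\mathbf 1_{s=s_-}\big).$$
This kernel is stochastic, satisfies the stationarity condition, and has $\gamma P\Delta=z$. With $r=y-\gamma P\Pi p(y)$, the distinct functions $p(y)$ and $p(y')$ are both fixed points, a contradiction.

With two states and uniform $\nu$, we have $\gamma'=\gamma/2$. The orders of growth in Corollary 4.7 therefore persist as the number of actions grows.

## B Missing Proofs in Section 4

### B.1 Missing Proofs in Section 4.1

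**Proof of Lemma 4.1.** The values $V^k=\Pi Q^k$ evolve by $F(V)=\Pi p(r+\gamma PV)$. For constants $c$ we have $F(V+c)=F(V)+\gamma c$, so $F$ acts on value functions modulo constants, where $\operatorname{osc}$ is a norm.

Assume (3). Since $\operatorname{osc}(\gamma P(V-V'))\le\gamma\operatorname{osc}(V-V')$, the induced map strictly decreases every nonzero distance. (If $P(V-V')$ is constant, the new distance is zero.) Since $K$ is bounded, $\|F(V)\|_\infty\le C+\gamma\|V\|_\infty$ for some $C$, so all large balls are invariant.

A self-map of a compact metric space that strictly decreases nonzero distances has a fixed point attracting every orbit (Edelstein, 1962). Hence there is a single attracting class modulo constants. Because $\gamma\ne1$, this class contains a fixed point $V^*$ of $F$. Write $V^k=V^*+c_k+o(1)$ with constants $c_k$. Then $c_{k+1}=\gamma c_k+o(1)$, so $V^k\to V^*$. Thus $Q^k\to p(r+\gamma PV^*)$ from every start.

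Now suppose that (3) fails at $y,y'$. Put $z=y-y'$ and $\Delta=\Pi p(y)-\Pi p(y')$, so that $0<\operatorname{osc}z\le\gamma\operatorname{osc}\Delta$. Adding a constant to $y$ adds it to both $z$ and $\Delta$. Choose it so that $\min z=\gamma\min\Delta$.

Every entry of $z$ now lies in $[\gamma\min\Delta,\gamma\max\Delta]$. Hence $z=\gamma P\Delta$ for some stochastic $P$. With $r=y-\gamma P\Pi p(y)$, both $p(y)$ and $p(y')$ are fixed points, and they differ because $\Delta\ne0$.

Alternatively, choose the constant so that $\min(-z)=\gamma\min\Delta$, and choose $P$ with $-z=\gamma P\Delta$. With $r=y'-\gamma P\Pi p(y)$, the update exchanges $p(y)$ and $p(y')$.

Finally, let $K$ be well posed and put $x=p(y)-p(y')$. Two pairs $i,j$ at different states can be selected by one deterministic policy, so (3) gives $|x_i-x_j|\le\operatorname{osc}(y-y')/\gamma$. Two pairs at the same state can be compared through a pair at another state. This proves (4). ∎

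The next two proofs use the derivative of (2). Where $\sigma(y)<\tau$, it is $p'(y)z=\mathbb Ez$. Where $\sigma(y)>\tau$, it is
$$p'(y)z=(1-\theta)z+\theta\big(\mathbb Ez+\langle u,z\rangle u\big),\qquad\theta=\frac\tau{\sigma(y)},\quad u=\frac{y-\mathbb Ey}{\sigma(y)}.\tag{5}$$
Every $\theta\in(0,1)$ and every mean-zero unit vector $u$ can occur. A segment with nonconstant direction meets $\{\sigma=\tau\}$ at most twice, so derivative bounds can be integrated along it.

We also use Buzano's inequality: for a unit vector $u$,
$$\langle u,x\rangle\langle u,b\rangle\le\tfrac12\big(\langle x,b\rangle+\|x\|_2\|b\|_2\big),\tag{6}$$
with equality when $u$ is proportional to $x/\|x\|_2+b/\|b\|_2$. It follows by diagonalizing $\frac12(x\otimes b+b\otimes x)$.

**Proof of Theorem 4.2.** Work at one state, with expectations and inner products under $\mu=\pi^f(\cdot|s)$. Put $\kappa=\sqrt{1-f}$, $\omega=\pi/\mu$ and $g(y)=\mathbb E_\pi p(y)$. Then $\mathbb E\omega=1$ and $\|\omega\|_2^2=\mathbb E_\pi\omega\le\kappa^{-2}$. By (5),
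$$g'(y)z=(1-\theta)\mathbb E_\pi z+\theta A,\qquad A=\mathbb Ez+\langle u,z-\mathbb Ez\rangle\langle u,\omega-1\rangle .$$
If $\|z\|_\infty\le1$, then (6) and Cauchy–Schwarz in $\mathbb R^2$ give
$$A\le\tfrac12\big(\mathbb E_\pi z+\mathbb Ez+\sigma(z)\sigma(\omega)\big)\le\tfrac12\big(1+\|z\|_2\|\omega\|_2\big)\le1/\gamma_f.\tag{7}$$
Since $\theta<1$ and $1/\gamma_f>1$, integration gives $|g(y)-g(y')|<\|y-y'\|_\infty/\gamma_f$ whenever $y\ne y'$.

For targets on the whole of $\mathcal S\times\mathcal A$, add a constant so that $\|y-y'\|_\infty=\frac12\operatorname{osc}(y-y')$. Applying the last bound at each state yields (3) when $\gamma\le\gamma_f$.

For the converse, let $\gamma>\gamma_f$ and $\tau=\alpha/\sqrt{|\mathcal D|/2}$. Take
$$\pi=(1,0,0),\qquad\mu=\Big(\kappa^2,\ \frac{1+\kappa}2-\kappa^2,\ \frac{1-\kappa}2\Big),\qquad z=(1,1,-1).$$
Then $\pi^\beta=(\mu-\kappa^2\pi)/f$ is a probability vector. We have $\mathbb E_\pi z=1$, $\mathbb Ez=\kappa$, $\sigma(z)=\sqrt f$ and $\sigma(\omega)=\sqrt f/\kappa$. The maximizer $u$ in (6) therefore gives $A=1/\gamma_f$.

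Take $y'=(\tau/\theta)u$ with $\theta$ close to one, and $y=y'+\epsilon z$ with $\epsilon>0$ small. Then
$$\delta:=g(y)-g(y')>\|y-y'\|_\infty/\gamma .$$
This strict inequality survives a small perturbation of $\pi^\beta$, so we may assume that $\pi^\beta$ has full support.

Build an MDP with two states, using the same policies at both. At either state, action $a$ stays with probability $q_a$, switches otherwise, and has shifted reward $r_a$, where
$$q_a=\frac12+\frac{y_a-y'_a}{2\gamma\delta},\qquad r_a=\frac{y_a+y'_a}2-\gamma\,\frac{g(y)+g(y')}2 .$$
The values $(g(y),g(y'))$ produce the targets $(y,y')$. Hence $(p(y),p(y'))$ is a fixed point, and by symmetry so is $(p(y'),p(y))$. If $q_a$ is replaced by $1-q_a$, the update exchanges them.

From a uniform initial state, both policies have uniform state occupancy in either MDP. Thus $\nu(s,a)=\mu(a)/2$ and $\tau_s=\tau$, as required. The true reward is $r_a+\beta(\pi(a)-\pi^\beta(a))/\mu(a)$. ∎

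**Proof of Theorem 4.3.** Let $\operatorname{osc}z=1$. Variance is convex, so it is maximized at a shifted indicator, and $\sigma(z)^2\le\lfloor n^2/4\rfloor/n^2$. For $i\ne j$, put $b=n(\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}})$, which has $\|b\|_2^2=2n$. By (5) and (6),
$$\langle b,p'(y)z\rangle=(1-\theta)(z_i-z_j)+\theta\langle u,z-\mathbb Ez\rangle\langle u,b\rangle\le1-\theta+\frac{\theta}{\gamma_n^{\mathrm{str}}}<\frac1{\gamma_n^{\mathrm{str}}}.$$
The left side is zero where $\sigma(y)<\tau$. Integrating, and using $\operatorname{osc}(\Pi x)\le\operatorname{osc}x$, gives (3) for $\gamma\le\gamma_n^{\mathrm{str}}$.

Conversely, take $i,j$ at different states and a policy selecting both. Let $z$ be the indicator of $\lfloor n/2\rfloor$ pairs that include $i$ and exclude $j$. With the maximizer $u$ in (6), the first inequality above is an equality. Taking $\theta$ close to one and a short segment in direction $z$ violates (3) whenever $\gamma>\gamma_n^{\mathrm{str}}$. ∎

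### B.2 Missing Proofs in Sections 4.2 and 4.3

**Proof of Theorem 4.4.** Write $R=R_{K_h}$. Applying submodularity to the level sets in Theorem 3.1 gives
$$R(x\wedge x')+R(x\vee x')\le R(x)+R(x').$$
Let $y\le y'$, $x=p(y)$ and $x'=p(y')$. A coordinatewise comparison gives
$$\|x\wedge x'-y\|_2^2+\|x\vee x'-y'\|_2^2\le\|x-y\|_2^2+\|x'-y'\|_2^2 .$$
Each proximal problem has a unique minimizer, so $x\wedge x'=x$. Thus $p$ preserves order. It also commutes with adding constants, and is therefore nonexpansive in $\|\cdot\|_\infty$. The same argument applies at a single state. Both kinds of Bellman backup are $\gamma$-contractions, which proves the contraction claims.

Now let $x$ be the output of Algorithm 1. Put $w=y-x$ and $A_i=\sum_{l\le i}\nu_lw_l$. The optimality conditions of the monotone fit say that $A_i\le h(m_i)$, with equality when $i=n$ or $x_i>x_{i+1}$.

If $x_i=x_{i+1}$, then $w_i\ge w_{i+1}$ because $y$ is sorted. Otherwise, $w_i\ge c_i\ge c_{i+1}\ge w_{i+1}$. So $w$ is nonincreasing. Consequently, $\langle w,\mathbf 1_B\rangle$ is at most the linear interpolant of the points $(m_i,A_i)$, evaluated at $\nu(B)$. By concavity this is at most $h(\nu(B))$, and so $w\in K_h$.

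Summation by parts gives $\langle w,x\rangle=\sum_{i<n}(x_i-x_{i+1})h(m_i)=R(x)$. Hence $w=\operatorname{Proj}_{K_h}y$ and $x=p(y)$. ∎

**Proof of Theorem 4.5.** Rescale so that $\tau=1$, and work in $H$. The gauge $\Gamma(y)=\inf\{t>0:y\in tK\}$ is finite and convex, so it is differentiable on a dense set. Let $y\ne0$ be a point of differentiability. Then $K$ has a unique outer unit normal $u$ at $w=y/\Gamma(y)$.

Let $z=\mathbf 1_{\{u>0\}}-\nu(u>0)$ and $x_\epsilon=p(w+\epsilon z)$ for $\epsilon>0$. The supporting halfspace at $w$ gives
$$\|x_\epsilon\|_2=\operatorname{dist}(w+\epsilon z,K)\ge\epsilon\langle z,u\rangle=\tfrac\epsilon2\|u\|_1 .$$
Since $p(w)=0$, inequality (4) gives $\operatorname{osc}(x_\epsilon)\le2\epsilon/\gamma$.

The vector $x_\epsilon$ is an outer normal at $\operatorname{Proj}_K(w+\epsilon z)$, which tends to $w$ as $\epsilon\to0$. By uniqueness of the normal at $w$, we have $x_\epsilon/\|x_\epsilon\|_2\to u$. Therefore
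$$\operatorname{osc}(u)\,\|u\|_1\le4/\gamma .$$
By Cauchy–Schwarz on the interval $[\min u,\max u]$,
$$G(u)^2\le\operatorname{osc}(u)\int_{\mathbb R}\nu(u>t)\,\nu(u\le t)\,dt\le\operatorname{osc}(u)\,\|u\|_1\le4/\gamma .$$

Suppose in addition that $y\in\frac{\sqrt\gamma}2K_{h_2}$. Since $\langle w,u\rangle=R_K(u)\ge\|u\|_2=1$,
$$\Gamma(y)\le\Gamma(y)\langle w,u\rangle=\langle y,u\rangle\le\tfrac{\sqrt\gamma}2G(u)\le1 .$$
Thus $y\in K$. Such points are dense in $\frac{\sqrt\gamma}2K_{h_2}$, which is convex with nonempty interior in $H$. As $K$ is closed, it contains this whole set. Taking support functions proves the claim. ∎

### B.3 Missing Proofs in Section 4.4

Because $p$ is a gradient, the oscillation bound (4) also yields an $L^1$ bound. The next lemma combines the two.

**Lemma B.1.** *Assume (4). Let $w\in K$ and $b,e\in H$. For any set $B$, with $m=\min(\nu(B),1-\nu(B))$,*
$$|\langle p(w+e+b),\mathbf 1_B\rangle|\le\frac2\gamma\Big(m\operatorname{osc}(e)+\frac12\|b\|_1\Big).$$

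**Proof.** On $H$, the map $p$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$. Convolve it with a smooth, compactly supported probability density on $H$. The result is a smooth gradient that still satisfies (4). Its Jacobian $J$ is self-adjoint and satisfies $\operatorname{osc}(Jz)\le\frac2\gamma\operatorname{osc}z$.

For $x\in H$,
$$\tfrac12\|x\|_1=\max\{\langle x,z\rangle:z\in H,\ \operatorname{osc}z\le1\}.$$
Self-adjointness therefore gives $\|Jx\|_1\le\frac2\gamma\|x\|_1$. Integrating along segments and removing the smoothing shows that $p$ is $\frac2\gamma$-Lipschitz on $(H,\|\cdot\|_1)$.

Since $p(w)=0$,
$$p(w+e+b)=[p(w+e)-p(w)]+[p(w+e+b)-p(w+e)].$$
For $x\in H$, the quantity $|\langle x,\mathbf 1_B\rangle|$ is at most both $m\operatorname{osc}x$ and $\frac12\|x\|_1$. Apply the first bound to the first bracket and the second bound to the second. ∎

**Proof of Theorem 4.6.** We construct a vector $y$ for which $\langle y,Q\rangle$ is large and $\langle p(y),Q\rangle$ is small. The point $y-p(y)\in K$ then gives the bound.

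*Step 1: reductions.* We may assume that $h\not\equiv0$ and that $Q$ is nonconstant. Put $\psi(m)=h(m)+h(1-m)$. This function is concave and symmetric about $\frac12$. On $(0,\frac12]$, it is positive and nondecreasing, and $\psi(m)/m$ is nonincreasing.

Write $Q=\min Q+\sum_i\delta_i\mathbf 1_{B_i}$, where $\delta_i>0$ and $B_1\subsetneq B_2\subsetneq\cdots$ are the nonempty proper upper level sets. Put $m_i=\nu(B_i)$, $\psi_i=\psi(m_i)$ and $\lambda_i=\psi_i/m_i$. By Theorem 3.1,
$$W:=W_{K_h}(Q)=\sum_i\delta_i\psi_i .$$

Replacing $Q$ by $-Q$ preserves both widths and complements the level sets. We may thus assume that the indices with $m_i\le\frac12$ contribute at least $W/2$ to this sum.

Replacing $(K,h)$ by $(-K,h(1-\cdot))$ preserves both widths, the function $\psi$, inequality (4), and the property that $K$ contains every $w_B$. We may thus assume that
$$I=\{i:\ m_i\le\tfrac12,\ h(m_i)\ge\tfrac12\psi_i\}\qquad\text{satisfies}\qquad\sum_{i\in I}\delta_i\psi_i\ge W/4 .$$

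For $j\in I$, let $v_j=\frac14\lambda_j(\mathbf 1_{B_j}-m_j)$. Then $2v_j$ lies on the segment from $0$ to $w_{B_j}$. By convexity, any sum of at most two of the $v_j$ lies in $K$. Moreover,
$$\operatorname{osc}(v_j)=\tfrac14\lambda_j,\qquad\tfrac12\|v_j\|_1\le\tfrac14\psi_j,\tag{8}$$
and for every $i$,
$$\langle v_j,\mathbf 1_{B_i}\rangle=\tfrac14\lambda_j\min(m_i,m_j)\big(1-\max(m_i,m_j)\big)\ge0.\tag{9}$$

*Step 2: selecting scales.* Let $i_1=\min I$. Given $i_t$, let $j_t$ be the largest $j\in I$ with $\lambda_j\ge\lambda_{i_t}/2$. Let $i_{t+1}$ be the smallest $i\in I$ with $\psi_i>2\psi_{j_t}$. If there is none, set $i_{t+1}=\infty$ and stop. Note that $i_t\le j_t<i_{t+1}$.

By construction, $\psi_{j_{t+1}}>2\psi_{j_t}$ and $\lambda_{i_{t+1}}<\lambda_{i_t}/2$. Hence, for $\ell\ge1$,
$$\psi_{j_{t+\ell}}\ge2^\ell\psi_{j_t},\qquad\lambda_{j_{t+\ell}}\le\lambda_{i_{t+\ell}}\le2^{1-\ell}\lambda_{j_t}.\tag{10}$$

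Every $i\in I$ satisfies $i_t\le i<i_{t+1}$ for some $t$. If $i\le j_t$, then $\lambda_{j_t}m_i\ge\lambda_im_i/2=\psi_i/2$. If $i>j_t$, then $\lambda_{j_t}m_{j_t}=\psi_{j_t}\ge\psi_i/2$. In both cases, (9) gives $\langle v_{j_t},\mathbf 1_{B_i}\rangle\ge\psi_i/16$. All the inner products in (9) are nonnegative, so
$$\sum_t\langle v_{j_t},Q\rangle\ge W/64 .$$
Split this sum according to $t$ modulo $N$. For one residue class, the sum $y$ of its vectors $v_{j_t}$ satisfies
$$\langle y,Q\rangle\ge\frac{W}{64N}.\tag{11}$$

*Step 3: bounding $p(y)$.* Fix any level set $B_i$, and let $m=\min(m_i,1-m_i)$. Order the terms $v_j$ of $y$ by their masses $m_j$. Let $w$ be the sum of the last term with $m_j\le m$ and the first term with $m_j>m$, omitting either one if it does not exist. Then $w\in K$. Let $b$ be the sum of the earlier terms and $e$ the sum of the later terms.

By (8), (10) and the monotonicity properties of $\psi$,
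$$\tfrac12\|b\|_1\le\frac{\psi(m)}4\sum_{\ell\ge1}2^{-N\ell}\le2^{-N-1}\psi(m),$$
$$m\operatorname{osc}(e)\le\frac{\psi(m)}4\sum_{\ell\ge1}2^{1-N\ell}\le2^{-N}\psi(m).$$
Since $\psi(m)=\psi_i$, Lemma B.1 gives $|\langle p(y),\mathbf 1_{B_i}\rangle|\le3\cdot2^{-N}\psi_i/\gamma$. Multiply by $\delta_i$ and sum over all $i$. As $p(y)\in H$, we obtain
$$|\langle p(y),Q\rangle|\le3\cdot2^{-N}W/\gamma.\tag{12}$$

*Step 4: conclusion.* The ratio $2^x/x$ exceeds $384$ at $x=13$, and it grows by a factor of at least $\sqrt2$ with each further unit. Our choice of $N$ thus gives $2^N/N\ge384/\gamma$, so the right side of (12) is at most $W/(128N)$. Since $0\in K$ and $y-p(y)\in K$, (11) yields
$$W_K(Q)\ge R_K(Q)\ge\langle y-p(y),Q\rangle\ge\frac W{128N}.\qquad∎$$

**Proof of Corollary 4.7.** By Theorems 4.4–4.6, it suffices to estimate the largest ratio of the hull's width to the ball's width.

*Standard deviation.* Let $c_i=n\big(h_2(\frac in)-h_2(\frac{i-1}n)\big)$. The vector $c$ is nonincreasing and has mean zero. For nonincreasing $Q$, we have $G(Q)=\langle c,Q\rangle\le\|c\|_2\,\sigma(Q)$, with equality at $Q=c$. The largest ratio is therefore $D_n=\|c\|_2$.

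The two end terms contribute $O(1)$ to $D_n^2=\frac1n\sum_ic_i^2$. By the mean value theorem, the other terms form a Riemann sum on $[\frac1n,1-\frac1n]$ for
$$h_2'(m)^2=\frac1{4m(1-m)}-1 .$$
This function has total variation $O(n)$ on that interval, so the sum differs from the integral by $O(1)$. The integral is $\frac12\ln n+O(1)$.

*Kullback–Leibler.* Implied constants may depend on $\varepsilon$. For $\theta\in[0,1]$, the binary divergence satisfies
$$\mathrm{kl}(b\|m)\ge b\ln(1/m)-\ln2,\qquad\mathrm{kl}\big(m+\theta(1-m)\,\|\,m\big)\le\theta\ln(1/m),$$
where the second bound follows from convexity. Also $h(1-m)\le m$. Hence, with $\psi$ as in the previous proof,
$$h(m)\asymp\psi(m)\asymp1/\ln(1/m)\qquad\text{for }0<m\le\tfrac12 .$$

For the lower bound, take $Q_i=\ln(n/i)$, so that $\mathbb Ee^{Q/2}\le2$. The entropy inequality $\mathbb E_q[Q/2]\le\mathrm{KL}(q\|\nu)+\ln\mathbb Ee^{Q/2}$ gives $0\le\mathbb E_qQ\le2(\varepsilon+\ln2)$ for every distribution $q$ in the ball. Thus $W_{K_0}(Q)=O(1)$, whereas
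$$W_{K_h}(Q)=\sum_{i<n}\ln(1+1/i)\,\psi(i/n)\gtrsim\sum_{i\le n/2}\frac1{i\ln(n/i)}\gtrsim\ln\ln n .$$

For the upper bound, normalize $Q$ to have median zero and $W_{K_0}(Q)\le1$. Then
$$W_{K_h}(Q)=\int_0^\infty\big[\psi(\nu(Q>t))+\psi(\nu(-Q>t))\big]\,dt .$$
Let $t>0$, and suppose that $B=\{Q>t\}$ is nonempty, with mass $m\in[\frac1n,\frac12]$. At least half the mass of $B^c$ has $Q\le0$, so $\mathbb E[Q\mid B^c]\le t/2$. Consequently,
$$1\ge\langle w_B,Q\rangle=h(m)\big(\mathbb E[Q\mid B]-\mathbb E[Q\mid B^c]\big)\ge h(m)\,t/2 .$$
It follows that $\psi(m)\lesssim\min(1,1/t)$ and $t\lesssim\ln n$. The same argument applies to $-Q$. Integrating gives $W_{K_h}(Q)=O(\ln\ln n)$.

*Total variation.* Here $\phi(x)=|x-1|/2$, and $h(m)=\min(\varepsilon,1-m)$ for $0<m<1$. The constraints defining $K_h$ say exactly that $\nu(1+w)$ is a probability distribution within total variation distance $\varepsilon$ of $\nu$. The ball is its own hull, so its price is $1$. ∎
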